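# A short convergence proof for a bound constrained active-set method with face-preserving inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Burdakov, Martínez and Pilotta for their model active-set algorithm on a bounded box. The theorem assumes that the inner method decreases the objective, stays in the current face and drives the gradient on that face to zero. It asserts that every limit point is stationary. The proof counts free variables and needs neither a Lipschitz condition nor a lower bound on the step length. If the inner method may also move to the boundary of the face, a quadratic example in two variables shows that the assertion is false. In that case at least one limit point is still stationary.

**Keywords:** box constraints, active set methods, chopped gradient, global convergence.

## 1 Introduction

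This note concerns the problem

$$
\text{Minimize } f(x) \quad \text{subject to } x\in\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\}, \tag{1}
$$

with $f$ continuously differentiable and with finite bounds $\ell<u$.

An active-set method for (1) alternates between minimizing on a face of the box and leaving that face. Friedlander and Martínez [9], Dostál [8] and Bielschowsky et al. [2] studied quadratic solvers that leave a face along the chopped gradient. Burdakov, Martínez and Pilotta [6] used this scheme for general objectives, as the framework of their limited-memory secant method. Their main convergence result [6, Theorem 2.1] says that all limit points are stationary. A related method, which leaves faces by projected gradient steps, is given in [4].

The proof in [6] uses a Lipschitz constant of $\nabla f$ to bound the step length from below. It then shows that the squared projected gradients are summable over the face-leaving iterations, and it considers separately whether there are finitely or infinitely many of these. In the infinite case it treats only the limit points of that subsequence. Later analyses of related methods also rest on Lipschitz estimates for the line search; see [10, Theorem 3.2] and [3, Theorem 2.5].

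The proof below avoids these estimates and the case distinction. A short step along the chopped gradient frees a variable, and there are only $n$ variables, so the infinite case never occurs. Counting free variables is a familiar way to bound the number of consecutive iterations that *add* constraints, as in [3]. Here the count is applied to the iterations that *drop* them. The use of the shortest edge of the box in analyzing chopped steps goes back, as far as I recall, to [9].

One hypothesis needs comment. I follow a text of the preprint of [6] dated October 30, 2001, and have not seen the journal version. In that text, property P2 keeps the inner method in the current relatively open face. However, the inner method of [6, Section 3] can reach the boundary of the face, so the closure of the face was probably intended, and a closure bar may be missing from my copy. Both readings are settled here. With P2 as written, the theorem is proved in full. With the closure, the theorem is false, and I prove the subsequence statement that the argument of [6] supports, again without a Lipschitz condition.

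Section 2 contains the algorithm and the short proof. Section 3 deals with the closure of the face, and Section 4 gives the conclusions.

## 2 Model algorithm and global convergence

A variable $x_i$ is *free* at $x\in\Omega$ if $\ell_i<x_i<u_i$. The *face* $F_I$ consists of the points of $\Omega$ whose set of active bounds is exactly $I$. The norm is Euclidean, and

$$
w=\min_i\,(u_i-\ell_i)>0
$$

is the length of the shortest edge of the box.

Two vectors are obtained from $-\nabla f(x)$ by keeping some components and replacing the others by zero.

- The *internal antigradient* $g_I(x)$ keeps the components of the free variables.
- The *chopped antigradient* $g_C(x)$ keeps those for which either $x_i=\ell_i$ and $\partial f(x)/\partial x_i<0$, or $x_i=u_i$ and $\partial f(x)/\partial x_i>0$.

Their sum is the *projected antigradient* $g_P(x)$, and $x$ is *stationary* if $g_P(x)=0$. Equivalently, $\langle-\nabla f(x),y-x\rangle\le0$ for all $y\in\Omega$. The definitions give

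$$
\|g_P\|^2=\|g_I\|^2+\|g_C\|^2,\qquad \langle\nabla f,g_C\rangle=-\|g_C\|^2. \tag{2}
$$

The components of $-\nabla f$ that $g_P$ discards point out of the box, so

$$
\langle-\nabla f(x),y-x\rangle\le\langle g_P(x),y-x\rangle\qquad\text{for all }x,y\in\Omega. \tag{3}
$$

Passing to the limit in (3) gives a known fact [7]: if $x^k\to x^*$ and $g_P(x^k)\to0$, then $x^*$ is stationary.

The inner method, called the Sub-algorithm, produces $x^{k+1}$ from a point $x^k$ with $g_I(x^k)\neq0$. The assumptions on it are those of [6].

- **P1.** $f(x^{k+1})<f(x^k)$.
- **P2.** $x^k\in F_I$ implies $x^{k+1}\in F_I$.
- **P3.** Along any infinite run of consecutive Sub-algorithm iterates lying in one face $F_I$, one has $g_I(x^k)\to0$.

**Algorithm 2.1** (from [6]). Fix $x^0\in\Omega$, $\eta,\theta\in(0,1)$, $0<\tau_{\min}\le\tau_{\max}<\infty$ and $0<\beta_{\min}\le\beta_{\max}<1$. Iteration $k$ proceeds as follows.

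**Step 1.** If $g_P(x^k)=0$, stop. If

$$
\|g_C(x^k)\|\ge\eta\,\|g_P(x^k)\|, \tag{4}
$$

go to Step 2. Otherwise obtain $x^{k+1}$ from the Sub-algorithm and end the iteration.

**Step 2.** Put $d^k=g_C(x^k)$ and $\alpha_{\max}=\max\{\alpha\mid x^k+\alpha d^k\in\Omega\}$. Pick $\tau_k\in[\tau_{\min},\tau_{\max}]$ and start from $\alpha=\min\{\tau_k,\alpha_{\max}\}$. As long as the inequality

$$
f(x^k+\alpha d^k)\le f(x^k)-\theta\alpha\|d^k\|^2 \tag{5}
$$

fails, replace $\alpha$ by a number in $[\beta_{\min}\alpha,\beta_{\max}\alpha]$. Call the accepted value $\alpha_k$ and put $x^{k+1}=x^k+\alpha_kd^k$.

Write $s^k=x^{k+1}-x^k$, and let $K$ be the set of iterations that execute Step 2.

**Theorem 2.1.** *For problem (1), under P1, P2 and P3, Algorithm 2.1 is well defined and $K$ is finite. Either the algorithm stops at a stationary point, or $g_P(x^k)\to0$ and every limit point of $\{x^k\}$ is stationary.*

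**Proof.** At Step 2 the direction $d^k$ is nonzero and feasible. By (2), the derivative of $f$ along it is $-\|d^k\|^2<-\theta\|d^k\|^2$. Thus (5) holds for all small $\alpha>0$, and the algorithm is well defined. It stops only at a stationary point, so suppose that it never stops.

For $k\in K$, inequality (5) and $\alpha_k\le\tau_{\max}$ give

$$
\theta\|s^k\|^2\le\tau_{\max}\bigl(f(x^k)-f(x^{k+1})\bigr). \tag{6}
$$

The right-hand side tends to zero, because $f(x^k)$ decreases and $\Omega$ is compact. Hence $\|s^k\|<w$ for all but finitely many $k\in K$. Such a step leaves the free variables unchanged, and it moves some other variable off its bound without reaching the opposite bound. It therefore increases the number of free variables. By P2 the Sub-algorithm preserves this number, which cannot exceed $n$. So $K$ is finite.

From some iteration on, then, (4) fails and the iterates are generated by the Sub-algorithm in one face. By (2) and P3,

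$$
(1-\eta^2)\|g_P(x^k)\|^2\le\|g_I(x^k)\|^2\to0 .
$$

By (3), every limit point is stationary. ∎

The same count gives an explicit bound. No iteration lowers the number of free variables, so at most $n$ indices $k\in K$ have $\|s^k\|<w$. Summing (6) over the others yields

$$
|K|\le n+\frac{\tau_{\max}\bigl(f(x^0)-\min_\Omega f\bigr)}{\theta w^2}.
$$

## 3 Minimization within the closure of a face

Property P2 is restrictive. For example, if $f$ is linear and nonconstant, no inner method satisfies both P2 and P3 in the interior of the box. Practical inner methods add constraints, and they satisfy only the following weaker property.

- **P2′.** $x^k\in F_I$ implies $x^{k+1}\in\bar F_I$, the closure of $F_I$.

Now $K$ may be infinite. That case is handled by (6) and the classical mean value argument for the Armijo rule (compare [1, Proposition 1.2.1]).

**Theorem 3.1.** *For problem (1), under P1, P2′ and P3, Algorithm 2.1 is well defined. Suppose that it does not stop.*

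*(a) If $K$ is finite, then $g_P(x^k)\to0$ and every limit point of $\{x^k\}$ is stationary.*

*(b) If $K$ is infinite, then $g_P(x^k)\to0$ along $K$ and every limit point of $\{x^k\}_{k\in K}$ is stationary.*

*In particular, at least one limit point is stationary.*

**Proof.** Property P2 was not used to show that the algorithm is well defined, nor to derive (6).

(a) After the last execution of Step 2, each change of face lowers the number of free variables. The iterates thus settle in one face, and the last paragraph of the proof of Theorem 2.1 applies.

(b) By (6), $s^k\to0$ along $K$. A step with $\alpha_k=\alpha_{\max}$ has length at least $w$, so $\alpha_k<\alpha_{\max}$ for large $k\in K$. Fix such a $k$.

If the first trial was accepted, then $\alpha_k=\tau_k$, and so $\|d^k\|\le\|s^k\|/\tau_{\min}$. Otherwise (5) failed for a trial value $\alpha\le\alpha_k/\beta_{\min}$. The mean value theorem then gives a point $\xi^k\in[x^k,x^k+\alpha d^k]\subset\Omega$ with $\langle\nabla f(\xi^k),d^k\rangle>-\theta\|d^k\|^2$. By (2) and the Cauchy–Schwarz inequality,

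$$
(1-\theta)\|d^k\|<\|\nabla f(\xi^k)-\nabla f(x^k)\|,\qquad\text{where } \|\xi^k-x^k\|\le\|s^k\|/\beta_{\min}.
$$

Since $\nabla f$ is uniformly continuous on $\Omega$, the two cases together give $d^k\to0$ along $K$. By (4), $g_P(x^k)\to0$ along $K$, and (3) gives stationarity.

The final assertion follows from the compactness of $\Omega$. ∎

The proof of finite identification of the active constraints under nondegeneracy [6, Theorem 2.2] needs stationarity only for the limit points covered by (a) and (b). The other limit points need not be stationary, even when $\nabla f$ is Lipschitz continuous.

**Theorem 3.2.** *There are a quadratic function on a box in $\mathbb R^2$ and a Sub-algorithm satisfying P1, P2′ and P3 for which a run of Algorithm 2.1 has a nonstationary limit point.*

**Proof.** Take

$$
f(x)=x_1^2-5x_1x_2,\qquad \Omega=[-1,1]\times[0,1],\qquad \eta=0.9,\qquad \tau_k=1/50,
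$$

with any admissible $\theta,\beta_{\min},\beta_{\max}$. For $t\in\{1/2,1/4,1/8,\dots\}$ put

$$
a_t=(t,0),\qquad b_t=(t,\,t/10),\qquad c_t=(-t^2/10,\,1/2).
$$

The values of $f$ at $a_t,b_t,c_t,a_{t/2}$ are, in this order,

$$
t^2>\frac{t^2}{2}>\frac{t^2}{4}+\frac{t^4}{100}>\frac{t^2}{4}.
$$

Let the Sub-algorithm send $b_t$ to $c_t$ and $c_t$ to $a_{t/2}$. Let it send any other point $x\in F_I$ with $g_I(x)\ne0$ to a global minimizer of $f$ on $\bar F_I$. Then P1 holds, and P2′ holds because $b_t$ and $c_t$ are interior points. At a minimizer on $\bar F_I$ the internal antigradient vanishes. Hence the Sub-algorithm can be applied at most three times in a row, and P3 holds vacuously.

At $a_t$ one has $g_I=(-2t,0)$ and $g_C=(0,5t)$. Since $5/\sqrt{29}>0.9$, Step 2 is executed. Here $\alpha_{\max}=1/(5t)>1/50$, and $f$ is affine along $g_C$. So $\alpha=1/50$ is accepted, and the next iterate is $b_t$. At $b_t$ and $c_t$ one has $g_C=0$ and $\partial f/\partial x_2\ne0$, so the Sub-algorithm is called.

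Started at $a_{1/2}$, the algorithm therefore follows

$$
a_t\to b_t\to c_t\to a_{t/2}\to\cdots.
$$

The points $c_t$ converge to the interior point $(0,1/2)$, where $\nabla f=(-5/2,0)\ne0$. ∎

The example works because P3 says nothing about finite visits to a face. It concerns the model algorithm and makes no claim about the particular trust-region Sub-algorithm of [6]. For a related method, Birgin and Martínez [5] obtain stationarity of all limit points from hypotheses that also govern interrupted runs of the inner method.

## 4 Conclusions

When the inner method preserves the face, the convergence theorem of [6] follows from inequality (6) and a count of free variables. The argument uses only continuous differentiability, and it also bounds the number of face-leaving iterations. When the inner method may add constraints, P1, P2′ and P3 guarantee a stationary limit point, but they do not guarantee that every limit point is stationary.
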